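# Optimal Per-Task Sample Complexity of Nonlinear Meta-representation Learning with Least-Squares Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-representation learning fits one feature map to $t$ tasks, each with its own linear head and only $m$ samples. For general nonlinear maps in agnostic regression, existing guarantees keep an error term polynomial in $1/m$, however many tasks are available. We determine how far more tasks can replace more samples. We assume that the labels are bounded, that the features have squared norm at most $K$, and that the optimal heads of the best map use only directions with second moment at least one. The learner must return one of $2^D$ given maps. For $T=t/D\ge m^4$, we prove that the minimax excess risk is, up to universal constants,
$$T^{-1/2}+\exp\Big(-\Theta\big(\sqrt{m\min\{m,\log T\}/K}\big)\Big).$$
Thus $m\asymp K\log T$ is necessary and sufficient for the rate $T^{-1/2}$ of infinitely large tasks. We also find the exact exponent of the risk when $m=\alpha K\log T$, in the limit $T\to\infty$ followed by $K\to\infty$. It has a phase transition at $\alpha=1/\pi^2$. Our upper bounds come from an objective built from two one-pass SGD heads per task. Given the features, it takes linear time to evaluate, and we assume that it can be minimized. The logarithm is caused by misspecification: if one map is well specified and all are well conditioned, then $O(K\log K)$ samples per task give excess risk $O(T^{-1/2}+K/T)$ for every $t$.

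## 1 Introduction

In many learning problems, new tasks are cheap to collect while further labels for an existing task are not. A standard response is to share a representation $f(x)\in\mathbb R^r$ between the tasks and give each task a linear head. For regression, this means solving
$$\min_{f\in\mathcal F}\ \sum_{i\in[t]}\ \min_{v\in\mathbb R^r}\ \sum_{j\in[m]}\big(y^{(i)}_j-\langle v,f(x^{(i)}_j)\rangle\big)^2 \tag{1}$$
over a class $\mathcal F$, such as a family of neural networks.

Thekumparampil, Jain, Netrapalli and Oh [1] analyzed alternating methods for (1) when $f$ is linear, the model is well specified, and the inputs are Gaussian. They showed that the representation can be learned far more accurately than any single head. Their guarantee for the basic method needs $m\gtrsim r\log t$. They asked whether the factor $\log t$ is necessary, and what the optimal error rate and per-task sample complexity are for nonlinear representations.

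We study both questions for an arbitrary class $\mathcal F$. We allow each task its own input distribution, and we do not assume that any representation fits the labels exactly. The difficulty is that the inner minimum in (1) is a biased estimate of the quality of $f$. This bias depends on $f$, and averaging over tasks does not remove it. Even with two candidate representations, the minimizer of (1) can have excess risk $1/(2m)$ for arbitrarily large $t$ (Proposition 6).

**Contributions.** Let the labels be bounded by one and the squared feature norms by $K$. Suppose that the optimal heads of the best representation use only directions with second moment at least one. The isotropic features of [1] correspond to $K\asymp r$. Let $|\mathcal F|\le2^D$ and $T=t/D$, and require the learner to output a member of $\mathcal F$.

- We determine the minimax excess risk for $T\ge m^4$, up to universal constants in front and in the exponent (Theorem 2). For small $\varepsilon$ and $T$ above a polynomial in $K/\varepsilon$, the number of samples per task needed for excess risk $\varepsilon$ is
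$$m\asymp\sqrt K\,\log\frac1\varepsilon+\frac{K\log^2(1/\varepsilon)}{\log T}.$$
Earlier bounds for general agnostic classes are polynomial in $1/\varepsilon$. Our lower bound shows that $m\gtrsim K\log T$ is necessary for any rate polynomial in $T$. So a condition of the form used in [1] is unavoidable in the agnostic problem.
- For large $K$ we find the exact exponent at $m=\alpha K\log T$ (Theorem 4). It is an area under a semicircle, and it reaches its final value $1/2$ at $\alpha=1/\pi^2$.
- If one representation is well specified and all are well conditioned, a subset selection method has excess risk $O(T^{-1/2}+K/T)$ with $m=O(K\log K)$ (Theorem 5). This $m$ depends neither on $t$ nor on the noise.

Our upper bounds are statistical: they assume that an explicit objective can be minimized over $\mathcal F$. The method, TwinHead, trains two independent heads per task and multiplies their validation residuals. In expectation this measures the risk of the *mean* head, so the variance of the heads drops out. We then choose the inner SGD so that its mean is very accurate. The sharp constant comes from using complex step sizes, and a maximum principle on a strip shows that no estimator does better.

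**Notations:** $[n]=\{1,\dots,n\}$, logarithms are natural, and $A^\dagger$ is the pseudoinverse. The symbols $c,C$ denote positive universal constants that may change between occurrences. The transpose $\top$ does not conjugate complex entries.

### 1.1 Related work

**Linear representations.** In well-specified linear models, spectral estimators work with two samples per task [8, 9]. Recent work gives near-optimal first-order algorithms [10] and sharp subspace rates [11]. These results use the linearity of $f$.

**Nonlinear and agnostic models.** The general bounds in [2, 3] contain a term of order $m^{-1/2}$. The bounds for well-specified nonlinear models in [4, 5] contain a term of order $r/m$. The low-rank bounds for convex losses in [6] also keep a term polynomial in $1/m$. For halfspace heads, Aliakbarpour et al. [7] show that $r+2$ samples per task suffice in the realizable case. Their agnostic bound uses $\widetilde O(r/\varepsilon^2)$ samples per task.

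**Incidental parameters.** The bias of (1) is an instance of the Neyman–Scott problem [12]. In panel models, identified sets can shrink exponentially with the panel length [13], and higher-order orthogonalization reduces the bias in likelihood models [14].

**Polynomial methods.** The closest earlier estimator is that of Kong and Valiant [15]. They estimate the risk of the best linear predictor for a single task by approximating the inverse covariance with a polynomial. The form of our rate and the moment-matching proof in Appendix B.2 follow the support size analysis of Wu and Yang [16]. The duality in Appendix B.3 is in the spirit of [17], and complex-analytic bounds of this type were used for population recovery [18]. Double sampling [19], products of independent sample Hessians [20], and Chebyshev combinations of iterates [21] are all known devices. To our knowledge, the minimax characterization and the exact exponent are new.

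## 2 Problem Formulation: Agnostic Meta-learning of a Shared Representation

A task is a distribution $P$ of pairs $(x,y)$. We draw $t$ tasks independently from an unknown distribution $\mathcal Q$ and observe $m$ independent samples from each.

**Assumption 1.** *The labels satisfy $|y|\le1$. Every $f\in\mathcal F$ maps into $\mathbb R^r$ and satisfies $\|f(x)\|^2\le K$ for all $x$, where $K\ge2$.*

For a task $P$ and a representation $f$, put
$$\Sigma=\mathbb E_P[ff^\top],\qquad v^*=\Sigma^\dagger\,\mathbb E_P[yf],\qquad R_P(f,v)=\mathbb E_P\big(y-\langle v,f(x)\rangle\big)^2 .$$
We measure the quality of $f$ by the risk of its best head on a new task:
$$L_P(f)=R_P(f,v^*),\qquad L(f)=\mathbb E_{P\sim\mathcal Q}\,L_P(f).$$
As in [7], this leaves out the separate cost of fitting that head.

We call $f$ **regular** if, for $\mathcal Q$-almost every task, $v^*$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalues at least one. We call $f$ **well conditioned** if $\Sigma\succeq\mathbf I$ for almost every task. The second condition implies the first, and it forces $K\ge r$.

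**Assumption 2.** *Some minimizer of $L$ over $\mathcal F$ is regular.*

Nothing beyond boundedness is assumed about the other representations, and there is no task diversity condition. For an integer $D\ge1$, set $T=t/D$ and define the minimax excess risk
$$\mathcal R=\sup_{|\mathcal F|\le2^D}\ \inf_{\hat f}\ \sup_{\mathcal Q}\ \mathbb E\Big[L(\hat f)-\min_{f\in\mathcal F}L(f)\Big]. \tag{2}$$
The suprema range over all input spaces, classes and distributions satisfying Assumptions 1 and 2. The infimum is over all randomized estimators with values in $\mathcal F$. Unless stated otherwise, our bounds on $\mathcal R$ hold for every $r\ge1$.

## 3 Twin-head minimization

Fix a block size $1\le n<m/2$. A **head rule** is a distribution of triples $(\gamma,z,N)$, consisting of a complex weight, a complex step size and an integer number of steps. We require
$$\mathbb E\gamma=1,\qquad|\gamma|\le B,\qquad|1-z|\le1,\qquad0\le N\le n .$$
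Its **residual polynomial** is $q(\lambda)=\operatorname{Re}\,\mathbb E\big[\gamma\,(1-z\lambda/K)^N\big]$.

---

**Algorithm 1** TwinHead

**Required:** the data, the class $\mathcal F$, a block size $n$, and a head rule.

1. Split each task $i$ into two blocks of $n$ samples and a validation set $\mathcal V_i$ of $m-2n$ samples.
2. Draw $(\gamma,z,N)$ independently for each block. Use the same draw for all $f$.
3. Given $f$, compute the head $\hat v=\operatorname{Re}(\gamma v_N)$ of each block, where $v_0=0$ and
$$v_j=v_{j-1}+\frac zK\big(y_j-f(x_j)^\top v_{j-1}\big)f(x_j).$$
4. With the two heads $\hat v,\hat v'$ of task $i$, set
$$Z_i(f)=\frac1{|\mathcal V_i|}\sum_{(x,y)\in\mathcal V_i}\big(y-\langle\hat v,f(x)\rangle\big)\big(y-\langle\hat v',f(x)\rangle\big). \tag{3}$$
5. Return a minimizer $\hat f$ of $\hat L(f)=\frac1t\sum_iZ_i(f)$ over $\mathcal F$.

---

One identity explains the method. Fix a task and a triple. We have $\mathbb E_P[yf]=\Sigma v^*$, and sample $j$ is independent of $v_{j-1}$. Hence
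$$\mathbb Ev_j-v^*=(\mathbf I-z\Sigma/K)(\mathbb Ev_{j-1}-v^*).$$
Averaging over the triple gives $\mathbb E\hat v=v^*-q(\Sigma)v^*$. Given the task, the two heads and the validation set are independent, so
$$\mathbb E[Z(f)\mid P]=R_P(f,\mathbb E\hat v)=L_P(f)+\|\Sigma^{1/2}q(\Sigma)v^*\|^2 . \tag{4}$$
The bias is therefore nonnegative for every $f$. For regular $f$ it is at most $\max_{[1,K]}q^2$, because $\|\Sigma^{1/2}v^*\|^2\le\mathbb Ey^2\le1$. This is why only the best representation has to be regular.

The simplest rule is the **tail rule**: $\gamma=z=1$, with $N$ uniform on $\{\lfloor n/2\rfloor,\dots,n-1\}$. Appendix A constructs two further rules. They make $q$ smaller at the cost of a larger $B$, and many tasks then absorb the extra variance.

**Run-time and memory usage:** Given the features, evaluating $Z_i$ takes $O(mr)$ operations and $O(r)$ working memory. Since $Z_i$ is a polynomial in the real feature values, it can be differentiated by back-propagation. If step 5 is solved only approximately, its optimization error is added to our bounds.

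### 3.1 Subset Selection

For well-specified problems we adapt the task selection idea of [1]. Say that a block *passes* for $f$ if its empirical second moment matrix satisfies $\hat\Sigma\succeq\mathbf I/2$. To compare two representations fairly, we select the same tasks for both.

---

**Algorithm 2** TwinHead-S

1. Split each task as in Algorithm 1. On passing blocks, use the ordinary least-squares heads in (3).
2. For $f,f'\in\mathcal F$, let $\mathcal T(f,f')$ be the set of tasks whose two blocks both pass for both $f$ and $f'$. Set
$$W(f,f')=\frac1t\sum_{i\in\mathcal T(f,f')}\big(Z_i(f)-Z_i(f')\big).$$
3. Return a minimizer $\hat f$ of $\max_{f'}W(f,f')$.

---

## 4 Statistical guarantees

Our first result also covers infinite classes.

**Theorem 1.** *Let Assumption 1 hold and let $m\ge3$. Suppose $\mathcal F$ contains a $1/(m^3t)$-net of size at most $2^D$ for the distance $\sup_x\|f(x)-f'(x)\|$. Run TwinHead with the tail rule and $n=\lfloor m/3\rfloor$. Then, for every regular $f^*\in\mathcal F$,*
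$$\mathbb EL(\hat f)\le L(f^*)+C\Big(e^{-m/(3K)}+\sqrt{D/t}+mD/t\Big).$$

**Remark 1 (Neural networks):** Suppose $\mathcal F$ is parameterized by $p$ numbers in the unit ball, with Lipschitz constant $\Lambda\ge1$ for the distance above. Then we may take $D=O(p\log(\Lambda mt))$.

**Theorem 2 (Minimax rate).** *Let $m\ge3$ and $\Psi=\sqrt{m\min\{m,\log T\}/K}$.*

*(a) If $T\ge m^4$, then*
$$c\big(T^{-1/2}+e^{-C\Psi}\big)\le\mathcal R\le C\big(T^{-1/2}+e^{-c\Psi}\big).$$
*If $K\ge2r$, the lower bound holds even when every $f\in\mathcal F$ is required to be well conditioned.*

*(b) Let $\rho=(\sqrt K-1)/(\sqrt K+1)$. For fixed $D$,*
$$\rho^m/16\le\lim_{t\to\infty}\mathcal R\le4\rho^{m-2}.$$

*TwinHead attains both upper bounds.*

**Corollary 3.** *If $\varepsilon\le c$ and $T\ge C\max\{\varepsilon^{-2},(K\log(1/\varepsilon))^4\}$, the least $m$ with $\mathcal R\le\varepsilon$ is*
$$\Theta\Big(\sqrt K\log\frac1\varepsilon+\frac{K\log^2(1/\varepsilon)}{\log T}\Big).$$

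The corollary follows because $\mathcal R$ is nonincreasing in $m$, and $\Psi\ge A$ holds exactly when $m\ge\max\{\sqrt KA,\,KA^2/\log T\}$.

**Remark 2 (Necessity of the logarithm):** Fix $\kappa>0$. For large $T$, part (a) shows that $\mathcal R\le T^{-\kappa}$ requires $m\ge c\kappa^2K\log T$. With $K=2r$, $D=1$ and well-conditioned features, this reads $m\gtrsim r\log t$.

**Remark 3 (Unlimited tasks):** Part (b) determines the risk up to a universal factor, since $\rho\ge1/6$. Each extra sample per task reduces it by the contraction factor of Chebyshev iteration at condition number $K$. For $K=O(r)$ and fixed $\varepsilon$, order $\sqrt r$ samples per task suffice, although a head has $r$ parameters.

We next give the exact exponent. Define
$$\beta(\alpha)=\frac2\pi\int_0^{\min\{1,\,\pi\sqrt\alpha\}}\sqrt{1-u^2}\,du .$$

**Theorem 4 (Sharp threshold).** *Fix $\alpha>0$ and $K\ge2$ with $\alpha K>1$, and let $m=\lceil\alpha K\log T\rceil$. As $T\to\infty$,*
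$$T^{-\min\{1/2,\ \beta(\alpha)+\sqrt2/(\alpha K)\}-o(1)}\ \le\ \mathcal R\ \le\ T^{-\beta(\alpha-\sqrt{\alpha/K})+o(1)} .$$
*TwinHead attains the upper bound. Both exponents tend to $\beta(\alpha)$ as $K\to\infty$.*

**Remark 4 (Phase transition):** For $\alpha>1/\pi^2$ and large $K$, the risk is $T^{-1/2+o(1)}$. For $\alpha<1/\pi^2$ and large $K$, it is polynomially larger. The lower bound here uses tasks that are regular but not all well conditioned. For well-conditioned classes we determine the threshold only up to a universal factor.

**Theorem 5 (Well-specified tasks).** *Let Assumption 1 hold, let $|\mathcal F|\le2^D$, and let every $f\in\mathcal F$ be well conditioned. Suppose some $f^*\in\mathcal F$ satisfies $\mathbb E_P[y\mid x]=\langle v_P,f^*(x)\rangle$ for almost every task, with heads $v_P$. Take $n=\lceil8K\log(16K^2)\rceil$ and $m\ge3n$. For every $t$, TwinHead-S satisfies*
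$$\mathbb EL(\hat f)-L(f^*)\le C\big(\sqrt{D/t}+KD/t\big).$$

**Remark 5 (Large noise):** The noise may be as large as the labels, and its distribution may depend on both the input and the task. Comparing with Theorem 2(a), the factor $\log t$ is needed only because of misspecification.

### 4.1 Sample complexity comparison

The objective (1) is far from these rates, even under the hypotheses of Theorem 5.

**Proposition 6.** *For each $m\ge2$ there is a well-specified problem with $r=1$, $K=2$ and two well-conditioned representations on which the minimizer of (1) has excess risk $1/(2m)$ with probability at least $1-64/t$.*

So in the worst case, (1) needs $m\gtrsim\sqrt t$ to reach the rate $t^{-1/2}$. Table 1 summarizes the comparison. The earlier bounds use different losses and assumptions, and those of [3, 5] also control the error of the fitted heads.

Table 1: Samples per task for excess risk $\varepsilon$, given enough tasks.

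| Analysis | Setting | Samples per task |
|---|---|---|
| [3] | agnostic, Lipschitz loss | $O(1/\varepsilon^2)$ at fixed norms |
| [7] | agnostic, halfspace heads | $\widetilde O(r/\varepsilon^2)$ |
| [5] | well-specified least squares | $\widetilde O(r/\varepsilon)$ |
| Objective (1), Proposition 6 | well-specified least squares | $\Omega(1/\varepsilon)$ |
| Corollary 3, $T=\mathrm{poly}(K/\varepsilon)$, $\varepsilon\le1/K$ | agnostic least squares | $\Theta(K\log(1/\varepsilon))$ |
| Corollary 3, $T\to\infty$ | agnostic least squares | $\Theta(\sqrt K\log(1/\varepsilon))$ |
| Theorem 5 | well specified, well conditioned | $O(K\log K)$ |

## 5 Conclusion

Under Assumptions 1 and 2, logarithmically many samples per task give the same rate as infinitely many, and fewer do not. Our results have four limitations:

- They concern the square loss and excess risk. They do not recover the noise-dependent subspace rate of [1], and we do not claim that the rate in Theorem 5 is optimal.
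- They do not address how to minimize over a nonconvex class.
- The lower bounds apply to learners that output a member of the class.
- The constant $1/\pi^2$ is established only in the limit of large $K$.

Finding the exact threshold at finite $K$, or under the stronger condition $\Sigma\succeq\mathbf I$, remains open.

# Appendix

Appendix A proves the upper bounds for TwinHead, and Appendix B proves the lower bounds. Appendices C and D prove Theorem 5 and Proposition 6. Appendix E states the known results that we use.

## A Analysis of TwinHead (Algorithm 1)

### A.1 Bounds for a general head rule

Note that $B\ge|\mathbb E\gamma|=1$.

**Lemma A.1.** *For every head rule:*

1. *$|Z(f)|\le9n^2B^2$.*
2. *If $\sup_x\|f(x)-f'(x)\|\le\eta$, then $|Z(f)-Z(f')|\le72n^3B^2\eta$.*
3. *If $z\equiv1$, then $\|v_j\|^2\le n/K$ for $j\le n$, $|Z(f)|\le4nB^2$, and $\sum_{j=0}^{n-1}\mathbb E[v_j^\top\Sigma v_j\mid P]\le n$.*

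*Proof.* Write $f_j=f(x_j)$. The matrix $\mathbf I-zf_jf_j^\top/K$ is normal, and its eigenvalues are convex combinations of $1$ and $1-z$. It is therefore a contraction. Since $|z|\le2$, we get $\|v_j\|\le2n/\sqrt K$. Each residual in (3) is then at most $1+2nB\le3nB$ in absolute value, which proves 1.

Replacing $f$ by $f'$ changes $f_jf_j^\top$ by at most $2\sqrt K\eta$. So each step increases the distance between the two sequences of iterates by at most $(2/K)(4n\eta+\eta)\le10n\eta/K$. The predictions differ by at most
$$B(10n^2+2n)\eta/\sqrt K\le12Bn^2\eta .$$
Together with the residual bound, this proves 2.

For 3, put $h_j=f_j^\top v_{j-1}$. Since $\|f_j\|^2\le K$,
$$\|v_j\|^2\le\|v_{j-1}\|^2+\frac{2h_j(y_j-h_j)+(y_j-h_j)^2}K=\|v_{j-1}\|^2+\frac{y_j^2-h_j^2}K .$$
Summing gives $\|v_j\|^2\le n/K$ and $\sum_{j=1}^nh_j^2\le n$. The first bound gives $|Z|\le(1+B\sqrt n)^2\le4nB^2$. The second gives the last claim, because $\mathbb E[h_j^2\mid P]=\mathbb E[v_{j-1}^\top\Sigma v_{j-1}\mid P]$. ∎

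**Lemma A.2.** *Let $\mathcal F$ have a net as in Theorem 1, and let $f^*\in\mathcal F$ be regular. If $|Z(f)|\le M$ and $\mathbb EZ(f)^2\le V$ for all $f$, then*
$$\mathbb EL(\hat f)\le L(f^*)+\max_{[1,K]}q^2+C\Big(\sqrt{V/T}+\frac{M+B^2}T\Big).$$
*In particular, if $T\ge1$ and $M\ge B^2$, the last term is at most $CM/\sqrt T$.*

*Proof.* Let $\zeta=\sup_f|\hat L(f)-\mathbb EZ(f)|$. Identity (4) gives
$$L(\hat f)\le\hat L(\hat f)+\zeta\le\hat L(f^*)+\zeta\le L(f^*)+\max_{[1,K]}q^2+2\zeta .$$
By Lemma A.1(2), $\zeta$ exceeds the corresponding maximum over the net by at most $CB^2/t$. Now apply Fact E.1. For the last claim, take $V=M^2$. ∎

Given the task and two heads, the Cauchy–Schwarz inequality bounds the squared mean of (3) by $R_P(f,\hat v)R_P(f,\hat v')$. Bounding the variance of each summand by its second moment then gives
$$\mathbb E[Z^2\mid P,\hat v,\hat v']\le R_P(f,\hat v)R_P(f,\hat v')+\frac{(1+\sqrt K\|\hat v\|)^2}{m-2n}\,R_P(f,\hat v'). \tag{5}$$

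### A.2 Proof of Theorem 1

For the tail rule, $0\le q\le(1-1/K)^{\lfloor n/2\rfloor}$ on $[1,K]$. Hence $q^2\le e^{-(n-1)/K}\le3e^{-m/(3K)}$ there.

The index $N$ is uniform on at least $n/2$ values, so Lemma A.1(3) gives $\mathbb E[\hat v^\top\Sigma\hat v\mid P]\le2$. Since $R_P(f,v)\le2+2v^\top\Sigma v$, we have $\mathbb E[R_P(f,\hat v)\mid P]\le6$. Also $(1+\sqrt K\|\hat v\|)^2\le4n$ and $m-2n\ge n$. Thus (5) gives $\mathbb EZ^2\le36+24=60$. Apply Lemma A.2 with $V=60$ and $M=4n$. ∎

### A.3 Upper bounds in Theorem 2

Take $n=\lfloor(m-1)/2\rfloor\ge m/4$ and an integer $1\le k\le n$. Put $s=\lfloor n/k\rfloor$, $u_0=(1-1/K)^s$ and $x_0=2/u_0-1$. With $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k$, define
$$G(u)=\frac{\mathrm{Ch}_k(2u/u_0-1)}{\mathrm{Ch}_k(x_0)}=\sum_{j=0}^kG_ju^j,\qquad B=\sum_j|G_j| .$$
The **Chebyshev rule** picks $j$ with probability $|G_j|/B$ and sets $\gamma=B\operatorname{sign}G_j$, $z=1$ and $N=js$. Then $\mathbb E\gamma=G(1)=1$ and $q(\lambda)=G((1-\lambda/K)^s)$.

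All roots of $G$ are positive, so
$$B=|G(-1)|=\mathrm{Ch}_k(x_0+2)/\mathrm{Ch}_k(x_0).$$
Factoring $\mathrm{Ch}_k$ shows that this ratio decreases in $x_0\ge1$. Hence $B\le\mathrm{Ch}_k(3)\le6^k$.

For $\lambda\in[1,K]$ we have $|q(\lambda)|\le1/\mathrm{Ch}_k(x_0)$. Write $x_0=\cosh\vartheta$ with $\vartheta>0$. Then
$$e^{\vartheta^2/4}\ge\cosh^2(\vartheta/2)=1/u_0\ge e^{s/K}.$$
Since $s\ge n/(2k)$, it follows that
$$\max_{[1,K]}q^2\le4e^{-2k\vartheta}\le4\exp\big(-2\sqrt{2kn/K}\big). \tag{6}$$

*Part (b).* For $k=n$ we have $x_0=(K+1)/(K-1)$, so $\mathrm{Ch}_n(x_0)\ge\rho^{-n}/2$. The bias is then at most $4\rho^{2n}\le4\rho^{m-2}$. Let $t\to\infty$ in Lemma A.2. The limit of $\mathcal R$ exists because $\mathcal R$ is nonincreasing in $t$.

*Part (a).* If $m\ge2K\log T$, Theorem 1 and $T\ge m^4$ give $\mathcal R\le CT^{-1/2}$. If $\log T<30$, the same bound follows from $\mathcal R\le1$.

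In the remaining case, $\Psi\le\sqrt2\log T$. Choose $k=\min\{n,\lfloor(\log T)/30\rfloor\}$. Then $k\ge\min\{m,\log T\}/60$, so (6) is at most $4e^{-c\Psi}$. Also $B^2\le T^{1/8}$ and $n\le T^{1/4}$. By Lemmas A.1(3) and A.2, the remaining error is at most
$$CnB^2T^{-1/2}\le CT^{-1/8}\le Ce^{-c\Psi}.\qquad∎$$

### A.4 Upper bound in Theorem 4

For $0<a<\pi^{-2}$, define $w_a\in(0,1/2)$ by $\sin\pi w_a=\pi\sqrt a$, and let
$$\varphi(w)=w+a\pi\cot\pi w .$$
Writing $u=\pi\sqrt a$, direct calculation gives
$$\varphi'(w_a)=0,\qquad\varphi''(w_a)>0,\qquad\varphi(w_a)=\frac{\arcsin u+u\sqrt{1-u^2}}\pi=\beta(a). \tag{7}$$

Fix $0<a<\min\{\pi^{-2},\,\alpha-\sqrt{\alpha/K}\}$. Put $\ell=\log T$ and $n=\lfloor(m-1)/2\rfloor$. For $\lambda\ge0$, define
$$J(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{\exp\{\frac\ell2(\varphi(w)-a\lambda/w)\}}{(1+w)^2}\,d\tau,\qquad w=\sigma+i\tau .$$
The integrand is holomorphic for $0<\sigma\le1/2$, and it is $O(\tau^{-2})$ as $|\tau|\to\infty$. By Cauchy's theorem, $J$ does not depend on $\sigma\in(0,1/2]$. It is real by conjugation symmetry. We use three different values of $\sigma$.

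**The limit $\sigma\to0$ shows that $J$ is bounded for $\lambda\ge1$.** Write
$$\varphi(w)-\frac{a\lambda}w=w+a\Big(\pi\cot\pi w-\frac1w\Big)-\frac{a(\lambda-1)}w .$$
The last term has nonpositive real part. The function $\pi\cot\pi w-1/w$ is bounded and continuous on the closed strip $0\le\sigma\le1/2$, and it is imaginary at $\sigma=0$. Dominated convergence gives
$$|J(\lambda)|\le\frac1{2\pi}\int\frac{d\tau}{1+\tau^2}=\frac12\qquad(\lambda\ge1). \tag{8}$$

**The line $\sigma=w_a$ shows that $J(0)$ is large.** On this line,
$$\operatorname{Re}\varphi=w_a+\frac{a\pi\sin2\pi w_a}{\cosh2\pi\tau-\cos2\pi w_a},$$
which is strictly decreasing in $|\tau|$. By (7), the point $\tau=0$ is a nondegenerate saddle. Laplace's method gives
$$J(0)=(1+o(1))\,\frac{T^{\beta(a)/2}}{(1+w_a)^2\sqrt{\pi\ell\,\varphi''(w_a)}}. \tag{9}$$

**The line $\sigma=1/2$ gives a head rule.** Draw $\tau$ with density $3/(2\pi|1+w|^2)$, and independently draw $N'\sim\mathrm{Poisson}(aK\ell/2)$. Set
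$$z=\frac1w,\qquad\gamma=\frac{|1+w|^2\,e^{\ell\varphi(w)/2}}{3J(0)\,(1+w)^2},\qquad N=\min\{N',n\}.$$
On this line $|1-z|=1$ and $\operatorname{Re}\varphi=1/2$. So $|\gamma|=B=T^{1/4}/(3J(0))$. The Poisson generating function gives
$$\mathbb E\big[\gamma(1-z\lambda/K)^{N'}\big]=J(\lambda)/J(0).$$
In particular, $\mathbb E\gamma=1$.

We have $n=\alpha K\ell/2+O(1)$ and $(\alpha-a)^2K>\alpha$. So Fact E.4 gives $\Pr(N'>n)\le T^{-1/4}$ for large $T$. For $\lambda\in[1,K]$ we have $|1-z\lambda/K|\le1$, and (8) yields
$$|q(\lambda)|\le\frac1{2J(0)}+2BT^{-1/4}\le\frac2{J(0)} .$$
By Lemma A.1(1), Lemma A.2 and (9),
$$\mathcal R\le\frac4{J(0)^2}+\frac{Cn^2B^2}{\sqrt T}\le\frac{Cn^2}{J(0)^2}=T^{-\beta(a)+o(1)} .$$
Finally, let $a$ increase to the end of its range and use the continuity of $\beta$. ∎

## B Analysis of the lower bounds

### B.1 Reduction to two priors

A *scalar task* is a law of $(\phi,y)$ with $\phi^2\le K$ and $|y|\le1$. Its *gain* is $\theta=(\mathbb E\phi y)^2/\mathbb E\phi^2$, with $0/0=0$. The risk of its best head is $\mathbb Ey^2-\theta$. The task is regular if $\mathbb E\phi^2\ge1$ or $\mathbb E\phi y=0$.

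We write $H^2(\Pi,\Pi')=\frac12\sum(\sqrt\Pi-\sqrt{\Pi'})^2$ for the squared Hellinger distance.

**Lemma B.1.** *Let $\mu_0,\mu_1$ be priors on regular scalar tasks, with $\Delta=\mathbb E_{\mu_1}\theta-\mathbb E_{\mu_0}\theta>0$. Let $\Pi_0,\Pi_1$ be the laws of $m$ samples from one task drawn from these priors. If $H^2(\Pi_0,\Pi_1)\le1/(8T)$, then $\mathcal R\ge\Delta/8$.*

*Proof.* First let $r=1$. An input is $x=(g,\nu,\phi,\xi)$, where $g\in[D]$, $\nu\in\{0,1\}$ and $\xi\in\{\pm1\}$. For $\omega\in\{0,1\}^D$, let $f_\omega(x)=\phi$ if $\nu=\omega_g$, and $f_\omega(x)=\xi$ otherwise.

Define $\mathcal Q_\omega$ as follows. Draw $(g,\nu)$ uniformly, once per task. Draw the law of $(\phi,y)$ from $\mu_1$ if $\nu=\omega_g$, and from $\mu_0$ otherwise. In each sample, let $\xi$ be an independent uniform sign.

The feature $\xi$ has second moment one and gain zero. So all the representations are regular, and under $\mathcal Q_\omega$,
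$$L(f_{\omega'})-L(f_\omega)=\frac\Delta{2D}\,d_{\rm Ham}(\omega,\omega').$$
Flipping one coordinate of $\omega$ exchanges $\Pi_0$ and $\Pi_1$ on an observed event of probability $1/D$. The squared Hellinger distance between the two laws of the full data is therefore at most $tH^2(\Pi_0,\Pi_1)/D\le1/8$. By Fact E.3, every estimator has expected Hamming error at least $D/4$ for some $\omega$. This proves the claim for $r=1$. For larger $r$, append zero coordinates to the features. ∎

Suppose all the scalar tasks have $\mathbb E\phi^2\ge1$. Then we may instead include $r-1$ further independent uniform signs in the input and append them to the features. This makes every $f_\omega$ well conditioned and leaves the gains unchanged. It raises the feature bound by $r-1$.

### B.2 Lower bounds in Theorem 2

**The term $T^{-1/2}$.** Use the two deterministic tasks $(\phi,y)=(1,1)$ and $(1,0)$. Give the first one probability $1/2+\delta$ under $\mu_1$ and $1/2-\delta$ under $\mu_0$. Then $\Delta=2\delta$ and $H^2=1-\sqrt{1-4\delta^2}\le4\delta^2$. For $T\ge1$, taking $\delta=(32T)^{-1/2}$ gives
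$$\mathcal R\ge cT^{-1/2}. \tag{10}$$

**The exponential term.** For $p\in[0,1]$, let $\phi=\sqrt K$ with probability $p$ and $\phi=1$ otherwise. Set $y=1/\phi$. Then
$$\lambda:=\mathbb E\phi^2=1+(K-1)p\ge1,\qquad\theta=1/\lambda .$$
Fix $p_1\in(0,1]$ and an integer $k$, and put $\kappa=1+(K-1)p_1$. Fact E.2 gives two priors on $[0,p_1]$ whose first $k$ moments agree, with
$$\Delta=\frac{\kappa-1}\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k .$$
When $\kappa\ge2$, this is at least $\frac12e^{-3k/\sqrt\kappa}$.

The law of the sample is a polynomial of degree $m$ in $p$. So $p_1=1$ and $k=m$ give $\Pi_0=\Pi_1$. Hence $\mathcal R\ge\rho^m/16$ for every $t$, which completes part (b).

For part (a), let $k=\lceil\log_2(8T)\rceil$, so that $\log T\le k\le C\log T$. If $m\le k$, then $\rho^m\ge e^{-3m/\sqrt K}\ge e^{-C\Psi}$, and we are done.

If $m>k$, take $p_1=k/(4em)$. In the law of the sample, the coefficient of $p^j$ is a signed measure with $\ell_1$ norm at most $\binom mj2^j$. Thus
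$$H^2(\Pi_0,\Pi_1)\le\|\Pi_0-\Pi_1\|_1\le\sum_{j>k}\Big(\frac{2emp_1}j\Big)^j\le2^{-k}\le\frac1{8T}.$$
Note that $\kappa\ge Kp_1$. There are two cases.

- If $\kappa\ge2$, then $k/\sqrt\kappa\le\sqrt{4ekm/K}\le C\Psi$, and Lemma B.1 gives $\mathcal R\ge ce^{-C\Psi}$.
- If $\kappa<2$, then $m\ge Kk/(8e)$. So $\Psi\ge c\log T$, and (10) already gives $\mathcal R\ge ce^{-C\Psi}$.

All the tasks used here have $\mathbb E\phi^2\ge1$. For the well-conditioned version, run the construction with $K-r+1\ge K/2$ in place of $K$ and append signs as described after Lemma B.1. ∎

### B.3 Lower bound in Theorem 4

The main step bounds how quickly a polynomial of controlled growth can fall from one.

**Lemma B.2.** *Let $0<a<\pi^{-2}$, $0<\ell\le n$ and $\epsilon>0$. Suppose a polynomial $Q$ satisfies $Q(0)=1$ and*
$$|Q(p)|\le\epsilon\quad\text{for }p\in[a\ell/n,\,1],\qquad|Q(p)|\le\epsilon\,e^{\ell/2}\big(|p|+|1-p|\big)^n\quad\text{for }p\in\mathbb C .$$
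*Then $\log(1/\epsilon)\le\ell\beta(a)+\sqrt2\,\ell^2/n$.*

*Proof.* On the strip $w=\sigma+i\tau$, $0\le\sigma\le1/2$, define
$$p(w)=\frac\ell n\,w^2\Big(\frac{a\pi^2}{\sin^2\pi w}-1\Big),\qquad\Gamma(w)=2w-\frac{a\pi^2w}{\sin^2\pi w}+a\pi\cot\pi w .$$
Both singularities at $w=0$ are removable, and $\operatorname{Re}\Gamma$ is bounded. Also $p(w_a)=0$ and $\Gamma(w_a)=\beta(a)$ by (7). We claim that on both boundary lines,
$$\log|Q(p(w))|\le\log\epsilon+\ell\operatorname{Re}\Gamma(w)+\frac{\ell^2}n(1+\tau^2)^2 . \tag{11}$$

*The line $\sigma=0$.* Here $\operatorname{Re}\Gamma=0$ and
$$p=\frac\ell n\Big(\tau^2+a\,\frac{\pi^2\tau^2}{\sinh^2\pi\tau}\Big).$$
Since $1-u^2\le u^2/\sinh^2u\le1$ and $a\pi^2<1$, we have $a\ell/n\le p\le(\ell/n)(1+\tau^2)$. If $p\le1$, the first hypothesis gives (11). If $p>1$, use the second hypothesis together with $\ell/2\le np^2/2$ and $\log(2p-1)\le2(p-1)\le p^2/2$. This gives $\log|Q(p)|\le\log\epsilon+np^2$, which again implies (11).

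*The line $\sigma=1/2$.* Put $A=1-a\pi^2/\cosh^2\pi\tau\in[0,1]$. Then
$$p=-\frac\ell nAw^2,\qquad\operatorname{Re}\Gamma=\frac{1+A}2,\qquad|p|-\operatorname{Re}p=\frac{\ell A}{2n},$$
where the last identity uses $|w|^2+\operatorname{Re}w^2=1/2$. For every complex $p$ we have $|1-p|\le1-\operatorname{Re}p+|p|^2/2$. The second hypothesis therefore gives
$$\log|Q(p)|\le\log\epsilon+\frac\ell2+\frac{\ell A}2+\frac{n|p|^2}2 .$$
Since $|p|\le(\ell/n)(1+\tau^2)$, this implies (11).

The function $h(w)=(\sin\pi\sigma+\cos\pi\sigma)\cosh\pi\tau$ is harmonic. On the strip it satisfies $h\ge\cosh\pi\tau\ge(1+\tau^2)^2$. Hence
$$\log|Q(p(w))|-\log\epsilon-\ell\operatorname{Re}\Gamma(w)-\frac{\ell^2}n\,h(w)$$
is subharmonic and is nonpositive on the boundary. It tends to $-\infty$ uniformly as $|\tau|\to\infty$, because $Q(p(w))$ grows only polynomially. By the maximum principle it is nonpositive at $w_a$. There $Q(p(w_a))=1$ and $h(w_a)\le\sqrt2$, which proves the lemma. ∎

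We now prove the lower bound. By (10), we may assume $\alpha<\pi^{-2}$.

**Step 1: the tasks.** Let $\eta=1/(Km)$. For $p\in[1/K,1]$, define a task by
$$(\phi,y)=(0,0)\ \text{ with probability }1-p,\qquad(\phi,y)=(\sqrt K,\pm1)\ \text{ with probability }\frac{p\pm\eta}2 .$$
It has $\mathbb E\phi^2=Kp\ge1$ and gain $\eta^2/p$. Let $\pi_p$ be the law of its $m$ samples. This is a polynomial in $p$ on a space of $3^m$ sequences.

Let $\mu^\circ$ be the prior on the same family with $\eta$ replaced by zero and $p$ uniform on $[0,1]$. These tasks are regular and have gain zero. Let $\pi^\circ$ be the resulting law of the sample, and let $\|\cdot\|_\circ$ be the $L^2(\pi^\circ)$ norm. Under $\pi^\circ$, the number $N$ of nonzero samples is uniform on $\{0,\dots,m\}$. Given $N$, all sequences are equally likely.

For a real function $\psi$ of the sample, write $\psi_p=\sum_S\psi(S)\pi_p(S)$. We have $\mathbb E_{\pi^\circ}[\,|\psi|\mid N]\le\sqrt{m+1}\,\|\psi\|_\circ$. So for every complex $p$,
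$$|\psi_p|\le\sqrt{m+1}\,\|\psi\|_\circ\sum_{j=0}^m\binom mj|1-p|^{m-j}(|p|+\eta)^j\le e\sqrt{m+1}\,\|\psi\|_\circ\big(|p|+|1-p|\big)^m. \tag{12}$$

**Step 2: an approximation problem.** Define
$$E=\min_\psi\Big\{\max_{p\in[1/K,1]}|1/p-\psi_p|+T^{-1/2}\|\psi\|_\circ\Big\}.$$
The minimum is attained because $\pi^\circ$ has full support. We claim that
$$E\ge T^{-\beta(\alpha)-\sqrt2/(\alpha K)-o(1)} . \tag{13}$$

This is clear if $E\ge1/2$. Otherwise, take a minimizer $\psi$ and set $Q(p)=1-p\psi_p$. Then $Q(0)=1$, and $|Q|\le E$ on $[1/K,1]$.

Put $M_0=eE\sqrt{(m+1)T}$. By (12), $|\psi_p|\le M_0(|p|+|1-p|)^m$. At $p=1$ this gives $M_0\ge|\psi_1|\ge1/2$. Consequently
$$|Q(p)|\le3M_0\big(|p|+|1-p|\big)^{m+1}.$$
For large $T$, Lemma B.2 applies with
$$n=m+1,\qquad\ell=\log T,\qquad a=\frac{m+1}{K\ell},\qquad\epsilon=3eE\sqrt{m+1}.$$
Indeed $a\ell/n=1/K$, $a\to\alpha$, and $\ell/n\le1/(\alpha K)<1$. This proves (13).

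**Step 3: duality.** Let $\mu$ range over signed measures on $[1/K,1]$ with total variation norm at most one. Let $\chi$ range over functions of the sample with $\|\chi\|_\circ\le T^{-1/2}$. Then
$$E=\min_\psi\max_{\mu,\chi}\Big\{\int(1/p-\psi_p)\,d\mu+\mathbb E_{\pi^\circ}[\psi\chi]\Big\}.$$
The set of pairs $(\mu,\chi)$ is convex and weak-* compact. The expression in braces is continuous and affine in $\psi$, and also in $(\mu,\chi)$. Sion's minimax theorem lets us exchange the two operations. The infimum over $\psi$ is finite only when the linear term in $\psi$ vanishes. So there is a pair with
$$\int\frac{d\mu}p=E,\qquad\int\pi_p\,d\mu=\chi\,\pi^\circ .$$

Write $\mu=\mu^+-\mu^-$ for the Jordan decomposition, and let $m^\pm$ be the masses of $\mu^\pm$. Define the priors
$$\mu_1=\tfrac14\mu^++\big(1-\tfrac14m^+\big)\mu^\circ,\qquad\mu_0=\tfrac14\mu^-+\big(1-\tfrac14m^-\big)\mu^\circ .$$
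Their gains differ by $\Delta=\eta^2E/4$. Since $m^+-m^-=\mathbb E_{\pi^\circ}\chi$, their sample laws satisfy
$$\Pi_1-\Pi_0=\tfrac14(\chi-\mathbb E_{\pi^\circ}\chi)\,\pi^\circ,\qquad\Pi_0,\Pi_1\ge\tfrac34\pi^\circ .$$
Therefore
$$H^2(\Pi_0,\Pi_1)=\frac12\sum_S\frac{(\Pi_1-\Pi_0)^2}{(\sqrt{\Pi_1}+\sqrt{\Pi_0})^2}\le\frac{\|\chi\|_\circ^2}{96}\le\frac1{8T}.$$
Lemma B.1 gives $\mathcal R\ge\eta^2E/32$. Since $\eta=T^{-o(1)}$, combining this with (13) and (10) proves the lower bound. ∎

## C Analysis of TwinHead-S (Algorithm 2)

*Proof of Theorem 5.* Fix a task and a representation. Well-conditioning gives $r\le K$ and $\|\Sigma^{-1/2}f(x)\|^2\le K$. By Fact E.5, a block satisfies $\hat\Sigma\succeq\Sigma/2$, and hence passes, except with probability at most
$$re^{-n/(8K)}\le\frac1{16K}.$$
Thus, for each pair $(f,f')$, the task is selected with probability at least $3/4$.

**The mean.** Fix the pair $(f,f^*)$. Let $s_P$ be the probability that one block passes for both. Let $\bar v_f$ be the conditional mean of the head for $f$, given this event. By independence of the blocks,
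$$\mathbb E[\mathbf 1_{\rm selected}\,Z(f)\mid P]=s_P^2\,R_P(f,\bar v_f)\ge s_P^2\,L_P(f).$$
Passing depends only on the inputs. Given the inputs, the least-squares head for $f^*$ has mean $v_P$. So for $f^*$ the corresponding expectation equals $s_P^2L_P(f^*)$. Moreover $L_P(f^*)\le L_P(f)$, because $\langle v_P,f^*\rangle$ is the regression function. Since $s_P^2\ge3/4$,
$$\mathbb EW(f,f^*)\ge\tfrac34\big(L(f)-L(f^*)\big)\ge0 . \tag{14}$$

**The fluctuation.** On a passing block, least squares gives $\frac12\|\hat v\|^2\le\hat v^\top\hat\Sigma\hat v\le1$. Hence $|Z|\le(1+\sqrt{2K})^2\le6K$ on selected tasks. Also $\hat v^\top\Sigma\hat v\le2$ when $\hat\Sigma\succeq\Sigma/2$, and $\hat v^\top\Sigma\hat v\le2K$ on every passing block. It follows that
$$\mathbb E[\mathbf 1_{\rm pass}\,\hat v^\top\Sigma\hat v\mid P]\le3,\qquad\mathbb E[\mathbf 1_{\rm pass}\,R_P(f,\hat v)\mid P]\le8 .$$
Since $m-2n\ge K$, inequality (5) gives $\mathbb E[\mathbf 1_{\rm selected}Z^2]\le64+48$. By Fact E.1, the quantity $\zeta=\max_f|W(f,f^*)-\mathbb EW(f,f^*)|$ satisfies
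$$\mathbb E\zeta\le C\big(\sqrt{D/t}+KD/t\big).$$

**Conclusion.** By (14), $W(f^*,f')=-W(f',f^*)\le\zeta$ for every $f'$. Using the definition of $\hat f$,
$$\tfrac34\big(L(\hat f)-L(f^*)\big)\le W(\hat f,f^*)+\zeta\le\max_{f'}W(f^*,f')+\zeta\le2\zeta .\qquad∎$$

## D Proof of Proposition 6

All tasks are identical. Let $x$ be uniform on $\{0,1\}$. Set $y=m^{-1/2}$ if $x=0$, and let $y$ be a uniform sign if $x=1$. Take $f_0(x)=\sqrt2(1-x)$ and $f_1(x)=\sqrt2\,x$. Both have second moment one, $f_0$ is well specified, and $L(f_1)-L(f_0)=1/(2m)$.

Let $N_0,N_1$ count the two input values within a task. Fitting a head on $f_0$ or $f_1$ reduces the sum of squares by
$$G_0=\frac{N_0}m\qquad\text{or}\qquad G_1=\frac{\big(\sum_{j:\,x_j=1}y_j\big)^2}{N_1},$$
respectively, with $G_1=0$ if $N_1=0$. Then $\mathbb E(G_1-G_0)=1/2-2^{-m}\ge1/4$ and $\mathbb E(G_1-G_0)^2\le3+1=4$. By Chebyshev's inequality, (1) selects $f_1$ with probability at least $1-64/t$. ∎

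## E Known results

**Fact E.1** (Bernstein's maximal inequality [22, Chapter 2]). Consider at most $2^D$ averages, each of $t$ i.i.d. variables bounded by $M$ with second moment at most $V$. The expected maximum absolute deviation from their means is at most $C(\sqrt{VD/t}+MD/t)$.

**Fact E.2** (Chebyshev [23, Section 2.11]; see [16] for the dual form). For $\kappa>1$, the best uniform approximation of $1/\lambda$ on $[1,\kappa]$ by polynomials of degree at most $k$ has error
$$\frac{\kappa-1}{2\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k .$$
There are two probability measures on $[1,\kappa]$ whose first $k$ moments agree and whose expectations of $1/\lambda$ differ by twice this error.

**Fact E.3** (Assouad's lemma [24, Chapter 2]). Consider distributions indexed by $\{0,1\}^D$ whose neighbors are within total variation distance $\delta$. Every estimator of the index has worst-case expected Hamming error at least $D(1-\delta)/2$. Also, $H^2$ is subadditive over products, and $H^2\le\mathrm{TV}\le\sqrt{2H^2}$.

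**Fact E.4** (Poisson tail bound [22, Chapter 2]). If $N$ is Poisson with mean $n_0<n$, then $\Pr(N\ge n)\le\exp\big(-(n-n_0)^2/(2n)\big)$.

**Fact E.5** (Matrix Chernoff bound [25]). Let $u_1,\dots,u_n\in\mathbb R^r$ be i.i.d. with $\mathbb Eu_ju_j^\top=\mathbf I$ and $\|u_j\|^2\le K$. Then $\frac1n\sum_ju_ju_j^\top\succeq\mathbf I/2$ with probability at least $1-re^{-n/(8K)}$.
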